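# ON THE CRITICAL MIXING RATE IN NONPARAMETRIC REGRESSION WITH DEPENDENT ERRORS

Claude

*Autonomous unpublished manuscript*

We determine how slowly stationary errors may mix before a Hölder trend can no longer be estimated at the independent-data rate. The design is equally spaced, the target is the difference between two values of the trend, and accuracy is measured in probability. One quantile of the absolute error is bounded, but no moments are assumed. Over the class of errors with strong mixing coefficient at most $a(t)$, the independent-data rate is attainable if and only if $\int_1^\infty a(t)\,dt/t<\infty$. Over the class with absolute regularity coefficient at most $(\log et)^{-b}$, it is attainable if and only if $b>1/2$. The estimators are built from a multiscale Huber statistic, for which we prove a central limit theorem. Under the integral condition, and with the time scale known, an empirical bandwidth adapts to unknown smoothness at the cost of a power of an iterated logarithm.

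*Key words and phrases.* Absolute regularity, bandwidth choice, Grothendieck's inequality, long-range dependence, minimax rate, nonparametric regression, strong mixing.

## 1. Introduction

Hall, Lahiri and Polzehl (1995) modelled regression errors as $Z(\lambda x_i)$, where $Z$ is stationary and $\lambda$ controls the range of dependence. For $\lambda\le n$ they found that a kernel smoother converges at the rate appropriate to $\lambda$ independent observations, and they showed how to choose its bandwidth. Long ranges arise in their work by stretching time: for bandwidth choice, $Z$ itself must mix exponentially fast and have all moments finite. Some restriction on $Z$ is needed, since Hall and Hart (1990) proved that Gaussian long memory slows the optimal rate.

We ask what that restriction is, in terms of mixing. The theory of averages suggests that the strong mixing coefficients $\alpha(t)$ should be summable. Conditions of at least this strength are customary for linear smoothers [see Roussas, Tran and Ioannides (1992)], and without them the mean of bounded observations need not be root-$n$ consistent [see Doukhan, Massart and Rio (1994)].

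We show that the statistical boundary lies at $1/\log t$ rather than $1/t$. For estimating a difference $m(x)-m(y)$ in probability, uniformly over a strong mixing class, the independent-data rate holds exactly when the bound on $\alpha(2^j)$ is summable in $j$. When the series diverges, its partial sums give the order of the logarithm of the loss. For absolute regularity the boundary is different, and lies at $(\log t)^{-1/2}$. Section 2 describes the estimators and the results, and Section 3 contains the proofs.

The dyadic condition has a classical counterpart. Ibragimov (1975) used $\sum\rho(2^j)<\infty$ to control sums of square-integrable variables, where $\rho$ is the maximal correlation. For Gaussian processes $\alpha$ and $\rho$ are comparable [Kolmogorov and Rozanov (1960)], and our lower bounds use Gaussian examples of a known type [see Ibragimov and Rozanov (1978) and Bradley (2007)]. The new assertion is that the Gaussian thresholds govern arbitrary stationary errors, for which $\rho$ may equal 1 at every lag. Among recent works, Caron, Dedecker and Michel (2021) observed in simulations that slowly mixing errors affect least squares much as Gaussian long memory does. Deb and Mukherjee (2024) obtained independent-data rates under nonsummable polynomial mixing for sufficiently complex function classes. Lovas and Tukora (2026) studied median-of-means methods for strongly mixing sequences. Our estimator combines the score of Huber (1964) with a recursion like that of the remedian of Rousseeuw and Bassett (1990).

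## 2. Main results

### 2.1. *Model and minimax rates*

We observe
$$Y_i=m(i/n)+Z(\lambda i/n),\qquad 1\le i\le n,$$
where $Z$ is strictly stationary, and $\lambda=\lambda_n\le n$ is known and tends to infinity. Ordinary time series errors correspond to $\lambda=n$. For $s,B>0$, let $\mathcal M(s,B)$ consist of the functions on $[0,1]$ satisfying $|m^{(k)}(u)-m^{(k)}(v)|\le B|u-v|^{s-k}$, where $k=\lceil s\rceil-1$.

Let $\alpha(t)$ be the supremum of $|P(A\cap A')-P(A)P(A')|$ over events $A$ determined by $\{Z(u):u\le0\}$ and $A'$ determined by $\{Z(u):u\ge t\}$. Let $\beta(t)\ge\alpha(t)$ be the total variation distance between the joint law of these two families and the product of their laws. We use the same notation for sequences.

Let $a:[1,\infty)\to(0,1]$ be nonincreasing with limit zero. Write $\mathcal Z_\alpha(a)$ for the class of stationary processes such that
$$P\{|Z(0)|>1\}\le1/4,\qquad \alpha(t)\le a(t)\quad(t\ge1),$$
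and define $\mathcal Z_\beta(a)$ likewise.

Since the errors are not centred, only differences of $m$ are identified. Fix $x\ne y$ in $[0,1]$ and $0<\gamma<1/2$. The minimax accuracy $r_n(\mathcal Z)$ is the infimum of those $r$ for which some estimator $\hat D$ satisfies
$$\sup_{m\in\mathcal M(s,B),\,Z\in\mathcal Z}P\big[|\hat D-\{m(x)-m(y)\}|>r\big]\le\gamma .$$

**THEOREM 2.1.** *Put $G(\lambda)=\int_1^\lambda a(t)\,dt/t$. There are $c_1,c_2>0$ depending only on $s$, and $C$ not depending on $n$, such that for all large $n$,*
$$C^{-1}e^{c_1G(\lambda)}\le\lambda^{s/(2s+1)}\,r_n\{\mathcal Z_\alpha(a)\}\le Ce^{c_2G(\lambda)}.$$
*In particular, $r_n\{\mathcal Z_\alpha(a)\}\asymp\lambda^{-s/(2s+1)}$ if and only if $G(\infty)<\infty$.*

For $a(t)=(\log et)^{-b}$, there is thus no loss of rate when $b>1$. The loss lies between two powers of $\log\lambda$ when $b=1$, and its logarithm is of order $(\log\lambda)^{1-b}$ when $b<1$.

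**THEOREM 2.2.** *Let $a(t)=(\log et)^{-b}$ with $b>0$. If $b>1/2$, then $r_n\{\mathcal Z_\beta(a)\}\asymp\lambda^{-s/(2s+1)}$. If $b\le1/2$, then $r_n\{\mathcal Z_\beta(a)\}\ge\lambda^{-s/(2s+1)}(\log\lambda)^c$ for some $c>0$ and all large $n$.*

If $Z$ and $-Z$ have the same law, the upper bounds also hold for estimating $m(x)$ itself.

### 2.2. *A multiscale Huber statistic*

A *location statistic of span $N$* is an odd function $T$ of $N$ consecutive observations that is nondecreasing in each, and increases by $\theta$ when $\theta$ is added to all of them.

Fix $0<\delta\le1/20$ and a large integer $j_0$, and put
$$r=\lceil1/\delta\rceil,\quad Q=8r,\quad M=Q^2,\quad k_j=j+j_0,\quad L_j=k_j^\delta .$$
Starting from $N_0=1$, define gaps, spacings and block lengths by
$$g_j=\lceil N_j/(j+1)^2\rceil,\qquad d_j=N_j+3g_j,\qquad N_{j+1}=Md_j .$$
Then $N_j/M^j$ increases to a finite limit, and $g_j$ is increasing with $g_j\ge2^j$.

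Let $\psi$ be odd and continuously differentiable, with $0\le\psi'\le1$, $|\psi|\le2$ and $\psi(u)=u$ on $[-1,1]$. Put $\psi_j(u)=L_j\psi(u/L_j)$. Given a sequence $(\xi_t)$ and a trial value $\theta$, define
$$X_0(t)=\psi_0(\xi_{t+1}-\theta),\qquad S_j(t)=Q^{-1}\sum_{i=0}^{M-1}X_j(t+id_j),\qquad X_{j+1}(t)=\psi_{j+1}\{S_j(t)\}.$$
The score $X_j(0)$ is continuous and nonincreasing in $\theta$, and its zeros form a compact interval. The midpoint $T_j$ of that interval is a location statistic of span $N_j$.

**THEOREM 2.3.** *Put $b_0=\frac12+10\delta$. There are $j_0$ and $c_0>0$, depending only on $\delta$, with the following property. Let $(\xi_t)$ be strictly stationary with $P(|\xi_1|>1)\le c_0$, and suppose that either*
$$\text{(A)}\ \ \sum_{0\le j<J}\alpha(2^j)\le c_0,\qquad\text{or}\qquad\text{(B)}\ \ \beta(2^j)\le c_0(j+1)^{-b_0}\ \text{ for }0\le j<J .$$
*Then there are nonrandom compact intervals $I_0\supset\dots\supset I_J$ such that*
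$$|I_j|\le40Q^{-j},\qquad P(T_j\notin I_j)\le1/12 .$$
*If the same condition holds for every $J$, the intervals shrink to a point $c$, and $N_J^{1/2}(T_J-c)$ converges in law to $N(0,\sigma^2)$ for some $\sigma\ge0$.*

A stationary sequence with $\sum\alpha(2^j)<\infty$, or with $\beta(t)=O\{(\log t)^{-b}\}$ for some $b>b_0$, meets these hypotheses after rescaling and retaining every $q$th term, for a fixed $q$. The constants in the construction are large, and we make no claim about its numerical performance.

### 2.3. *Local fitting and bandwidth choice*

Fix a degree $p\ge s-1$ and a location statistic $T$ of span $N$. Retain every $q$th observation. Put $h=H_pNq/n$, where $H_p$ is a large constant, and suppose $h\le1$.

Take a subinterval of $[0,1]$ of length $h$ containing $x$, and divide it into $p+2$ equal parts. At each interior division point start a block $\mathcal B_k$ of $N$ consecutive retained observations. Define $\hat m(x)=\hat f(x)$, where $\hat f$ minimizes
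$$\max_{1\le k\le p+1}\big|T\{Y_i-f(i/n):i\in\mathcal B_k\}\big| \tag{2.1}$$
over polynomials $f$ of degree at most $p$.

To choose $h$ empirically, put $\ell=\log\log\lambda$ and $q=\lceil\ell^{1/3}\rceil\lceil n/\lambda\rceil$. Start from $\ell^{1/6}T_J(\cdot/\ell^{1/6})$, with $\delta=1/20$. Replace this statistic by the median of three copies, separated by gaps equal to its span, and perform this operation $\lceil\log_2(3\ell)\rceil$ times in all. Let $\hat m_J$ and $h_J$ be the resulting fit and bandwidth, and put $\rho_J=40\ell^{1/6}Q^{-J}$.

Following Lepskii (1990), let $\hat J$ be the largest $J\ge\ell$ with $h_J\le1$ for which the intervals $\hat m_j(x)\pm2C_p\rho_j$, $\ell\le j\le J$, have a common point. Here $C_p$ is the constant of Lemma 3.2. Put $\tilde m(x)=\hat m_{\hat J}(x)$. This rule depends only on $p$, $n$ and $\lambda$.

**THEOREM 2.4.** *Let $Z$ be any fixed stationary process with $\int_1^\infty\alpha(t)\,dt/t<\infty$, and let $m\in\mathcal M(s,B)$ for some $B$ and some $s\le p+1$. Then*
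$$\tilde m(x)-\tilde m(y)=m(x)-m(y)+O_P\big[\{(\log\log\lambda)^3/\lambda\}^{s/(2s+1)}\big].$$

## 3. Proofs

We use the following covariance inequality. If $U,V$ are bounded random vectors in a Euclidean space, and their $\sigma$-fields have strong mixing coefficient $\alpha$, then
$$|E\langle U,V\rangle-\langle EU,EV\rangle|\le8\alpha\,\sup\|U\|\,\sup\|V\|. \tag{3.1}$$
Inequalities of this form are due to Dehling and Philipp (1982). For simple vectors with level sets $A_i,A'_j$, the matrix $P(A_i\cap A'_j)-P(A_i)P(A'_j)$ defines a bilinear form bounded by $4\alpha$ on signs. Grothendieck's inequality, whose real constant is less than 2 [see Pisier (2012)], then gives (3.1). The general case follows by approximation.

Until the end of the proof of Theorem 2.3, $C$ denotes constants depending only on $\delta$. We choose first $j_0$ large and then $c_0\le1/j_0$ small. Write $\alpha_j=\alpha(2^j)$. For $j<J$, condition (A) gives $\alpha_j\le k_j^{-1}$, and (B) gives $\beta(2^j)\le k_j^{-b_0}$. In both cases $\alpha_j\le k_j^{-b_0}$.

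Since $N_{j+1}/g_i\le(i+1)^2M^{j+1-i}$ for $i>j$,
$$\sum_{i\ge j}\min(1,N_{j+1}/g_i)\le C\log k_j,\qquad g_i\ge2N_{j+1}\ \text{ if }\ i-j\ge C\log k_j. \tag{3.2}$$

We omit the argument $t$ when it is zero, and put
$$\mu_j=EX_j,\quad \tilde X_j=X_j-\mu_j,\quad v_j=E\tilde X_j^2,\quad \Delta_j=-Q^{-j}\,\partial X_j/\partial\theta\in[0,1].$$

**LEMMA 3.1.** *Assume* (A) *or* (B)*, and let $\theta$ be such that $|\mu_j|\le10$ and $v_j\le4$ for all $j<J$. Then for $l<J$,*
$$|\mu_{l+1}-Q\mu_l|\le CL_lk_l^{-b_0}, \tag{3.3}$$
$$v_J\le v_l+\zeta_l,\qquad E\Delta_l-\zeta_l\le E\Delta_J\le E\Delta_l . \tag{3.4}$$
*Here $\zeta_l=C(k_l^{-\delta}+k_l\alpha_l+\sum_{l\le j<J}\alpha_j)$ under* (A)*, and $\zeta_l=Ck_l^{-\delta}$ under* (B).

Bounding covariances one level at a time would cost $\alpha_jL_j^2$ at level $j$, which need not be summable. Instead we use stationarity to place the covariances of all levels across one time point, and bound them together.

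PROOF. *Step 1: clipping is rare.* Call $X_j(t)$ *large* if $|X_j(t)|>L_j/(2Q)$. By Chebyshev's inequality this has probability at most $Ck_j^{-2\delta}$. Blocks at spacing $d_j$ are separated by at least $2^j$. Applying the definition of $\alpha$ repeatedly, we obtain
$$P(\text{at least }r\text{ of }M\text{ successive blocks are large})\le C(k_j^{-2}+\alpha_j). \tag{3.5}$$
If fewer than $2r$ summands of $S_j$ are large, then $|S_j|\le4rL_j/Q+L_j/2=L_j$. Hence the event $A_j=\{|S_j|>L_{j+1}\}$ also has probability at most $C(k_j^{-2}+\alpha_j)$. Since $|X_{j+1}-S_j|\le CL_j1_{A_j}$, this proves (3.3).

*Step 2: a weighted recursion.* For $1\le u\le g_j$ put $t_u=t-N_j-g_j-u$, and write $\mathrm{av}$ for the average over $u$. Define
$$U_{ju}(t)=\tilde X_j(t_u),\qquad V_{ju}(t)=\sum_{i=1}^{M-1}(1-i/M)\tilde X_j(t_u+id_j),\qquad \Pi_j(t)=\mathrm{av}\,U_{ju}(t)V_{ju}(t).$$
Set these equal to zero for $j\ge J$. The variable $U_{ju}(t)$ uses observations to the left of $t$, and $V_{ju}(t)$ uses observations to the right. In each case their distances from $t$ lie between $g_j$ and $N_{j+1}$. Shifting $t$ by $z$ changes an average over $u$ by at most $2\min(1,|z|/g_j)$ times the bound on its terms.

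In Steps 3 and 4 we construct $F_j(t)$ and $F'_j(t)$, fixed functions of the sequence shifted by $t$, which vanish for $j\ge J$ and satisfy
$$P(|F_j|\vee|F'_j|>1)\le Ck_j^{-1/2}, \tag{3.6}$$
$$|F_j(t)-F_j|+|F_{j+1}-F_j|\le Ck_j^{-1/2-3\delta}\qquad(|t|\le N_{j+1}), \tag{3.7}$$
together with (3.7) for $F'$.

Let $\chi$ equal 1 on $[-2,2]$, vanish outside $[-3,3]$ and be linear in between. Put $W_j(t)=\chi\{F_j(t)\}\chi\{F'_j(t)\}$, so that $W_J=1$. Let $\eta_j=k_j^{-1-\delta}$. The changes in (3.7) are less than 1, so they affect $W_j$ only on the event in (3.6). Therefore, for $|t|\le N_{j+1}$,
$$E(1-W_j)\le Ck_j^{-1/2},\qquad E|W_j(t)-W_j|+E|W_{j+1}-W_j|\le C\eta_j/L_j^2 . \tag{3.8}$$

The map $\psi_{j+1}$ is 1-Lipschitz and fixes $Q\mu_j$, so
$$\tilde X_{j+1}^2\le(S_j-Q\mu_j)^2-2(\mu_{j+1}-Q\mu_j)\tilde X_{j+1}.$$
Also $|EW_j\tilde X_{j+1}|=|E(1-W_j)\tilde X_{j+1}|\le CL_jk_j^{-1/2}$. With (3.3) and (3.8), this gives
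$$EW_{j+1}\tilde X_{j+1}^2\le M^{-1}\sum_{i,i'=0}^{M-1}EW_j\tilde X_j(id_j)\tilde X_j(i'd_j)+C\eta_j .$$
When $i=i'$, replace $W_j$ by $W_j(id_j)$. When $i<i'$, replace it by $W_j(id_j+N_j+g_j+u)$ and average over $u$. By (3.8) the total cost is at most $C\eta_j$. Stationarity now yields
$$EW_{j+1}\tilde X_{j+1}^2\le EW_j\tilde X_j^2+2EW_j\Pi_j+C\eta_j .$$

Next, $\Delta_{j+1}=\psi'_{j+1}(S_j)\,M^{-1}\sum_i\Delta_j(id_j)$. Hence $E\Delta_{j+1}\le E\Delta_j$ and, by (3.8),
$$EW_{j+1}\Delta_{j+1}\ge EW_j\Delta_j-EW_j1_{A_j}-C\eta_j .$$
Since $\sum_{j\ge l}\eta_j\le Ck_l^{-\delta}$, (3.4) will follow once we bound
$$\sum_{l\le j<J}EW_j\Pi_j\qquad\text{and}\qquad\sum_{l\le j<J}EW_j1_{A_j} \tag{3.9}$$
above by quantities of the form $\zeta_l$. For this purpose, divide the levels $l\le j<J$ into *stretches* $\mathcal J=\{j:k\le k_j<2k\}$, where $k=k_l,2k_l,4k_l,\dots$.

*Step 3: condition* (A). Put $K_j=\lceil k_j^{4/5}\rceil$ and
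$$F_j=(8M^2K_j)^{-1}\sum_{j\le i<j+K_j}\mathrm{av}\,U_{iu}^2 ,$$
and define $F_j'$ with $V$ in place of $U$. Both have mean at most $1/2$, and each summand is at most $CL_j^2$. By (3.2), the left side of (3.7) is at most $CL_j^2K_j^{-1}\log k_j$. This proves (3.7), because $\delta\le1/20$.

Also by (3.2), summands whose levels differ by more than $C\log k_j$ have covariance at most $C\alpha_jL_j^4$. Chebyshev's inequality gives
$$P(F_j\vee F'_j>1)\le CL_j^4(K_j^{-1}\log k_j+\alpha_j)\le Ck_j^{-3/5}\log k_j, \tag{3.10}$$
which implies (3.6).

The second sum in (3.9) is controlled by Step 1. For the first, the centring of $U,V$ and (3.10) show that
$$|E\chi(F_j)U_{ju}|\,|E\chi(F_j')V_{ju}|\le CL_j^2k_j^{-6/5}\log^2k_j\le C\eta_j .$$
It remains to sum the covariances of these variables.

For a stretch $\mathcal J$, form the vector with coordinates $g_j^{-1/2}\chi(F_j)U_{ju}$, indexed by $j\in\mathcal J$ and $u\le g_j$. We claim that its squared norm is always at most $Ck$. Take the first $j\in\mathcal J$ with $\chi(F_j)>0$. Then $F_j<3$, so the levels in $[j,j+K_j)$ contribute at most $24M^2K_j$. Repeat with the first such level beyond this window, and continue. The windows are disjoint, have total length at most $4k$, and cover every nonzero coordinate. This proves the claim, and the same bound holds for the vector formed from $\chi(F'_j)V_{ju}$.

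The two vectors depend on opposite sides of the origin, at distance at least $2^{\min\mathcal J}$ from it. By (3.1), the covariances in this stretch sum to at most $Ck\alpha_{\min\mathcal J}$. For the first stretch this is $Ck_l\alpha_l$. For each later one it is at most $C$ times the sum of $\alpha_j$ over the preceding stretch. This proves the lemma under (A).

*Step 4: condition* (B). Let $\Pi'_j(t)$ be the average over $u$ of the indicator that both of the following occur:

- at least $r$ of $X_j(t_u-id_j)$, $0\le i<M$, are large;
- at least $r$ of $X_j(t_u+id_j)$, $1\le i<M$, are large.

On $A_j$ at least $2r$ summands of $S_j$ are large. Splitting after the $r$th of them, and shifting $W_j$ as in Step 2, gives
$$EW_j1_{A_j}\le M\,EW_j\Pi'_j+C\eta_j. \tag{3.11}$$
With $\kappa=\frac12+6\delta$, define
$$F_j=\sum_{j\le i<J}k_i^{-\kappa}\Pi_i,\qquad F'_j=\sum_{j\le i<J}k_i^{-\kappa}\Pi'_i .$$
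The $i$th terms are bounded by $Ck_i^{-1/2-4\delta}$, so (3.2) gives (3.7).

Let $P^*$ be the law under which $(\xi_t)_{t\le0}$ and $(\xi_t)_{t>0}$ keep their distributions but are independent. Let $\mathcal G_j=\sigma(\xi_t:|t|\ge g_j)$. The variables $\Pi_j,\Pi'_j,F_j,F_j'$ are $\mathcal G_j$-measurable, and on $\mathcal G_j$ the laws $P$ and $P^*$ differ by at most $k_j^{-b_0}$ in total variation.

Within a stretch, choose $w=\lceil C\log k\rceil$ so that $g_{i+w}\ge2N_{i+1}$. Under $P^*$, the conditional expectation of $U_{iu}V_{iu}$ given $\mathcal G_{i+w}$ is the product of two independent conditional expectations. By (3.1), each has $L^1$ norm at most $C\alpha_iL_i$. Using also (3.5), we obtain
$$E^*|E^*(\Pi_i\mid\mathcal G_{i+w})|\le C\alpha_i^2L_i^2\le C\eta_i,\qquad E^*\Pi'_i\le Ck_i^{-2b_0}\le C\eta_i. \tag{3.12}$$

To prove (3.6), use stretches starting at level $j$. By (3.12) and Markov's inequality, outside an event of $P^*$-probability $Ck_j^{-\kappa}$, we have $F'_j\le1$ and the conditional expectations contribute at most $1/2$ to $|F_j|$.

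The remaining terms are $k_i^{-\kappa}\{\Pi_i-E^*(\Pi_i\mid\mathcal G_{i+w})\}$. Within one stretch and one residue class modulo $w$, they are reversed martingale differences whose squared bounds sum to at most $Ck^{-8\delta}$. By the Azuma–Hoeffding inequality, their sum exceeds $k^{-2\delta}$ in modulus with probability at most $2\exp(-k^{4\delta}/C)$. For large $j_0$, the sum of $wk^{-2\delta}$ over stretches is at most $1/2$. A union bound proves (3.6) under $P^*$, and hence under $P$.

We have $|F_j-F_{j+w}|\le Ck_j^{-1/2-3\delta}$, and likewise for $F'$. The argument for (3.8) therefore gives $E^*|W_j-W_{j+w}|\le C\eta_j/L_j^2$. Since $W_{j+w}$ is $\mathcal G_{j+w}$-measurable, (3.12) implies
$$|E^*W_j\Pi_j|+E^*W_j\Pi_j'\le C\eta_j. \tag{3.13}$$

We pass from $P^*$ to $P$ once per stretch. Let $\Psi$ be a primitive of $\chi$; it is bounded. By Taylor's formula,
$$W_j\Pi_j=k_j^\kappa\chi(F'_j)\{\Psi(F_j)-\Psi(F_{j+1})\}+O(k_j^{4\delta-\kappa}).$$
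The factors $k_j^\kappa\chi(F_j')$ are nondecreasing in $j$, so summation by parts gives the deterministic bound $|\sum_{\mathcal J}W_j\Pi_j|\le Ck^\kappa$. Similarly,
$$\sum_{\mathcal J}W_j\Pi'_j\le(2k)^\kappa\sum_{\mathcal J}\chi(F'_j)(F'_j-F'_{j+1})\le Ck^\kappa .$$
Changing the measure thus costs at most $Ck^{\kappa-b_0}=Ck^{-4\delta}$ per stretch. Together with (3.11) and (3.13), this bounds both sums in (3.9) by $Ck_l^{-\delta}$. □

PROOF OF THEOREM 2.3. Choose $j_0$ and $c_0$ so that $\zeta_0\le1/4$ and the right side of (3.3) is at most 1. Each $\mu_j$ is continuous and nonincreasing in $\theta$. Put
$$I_j=\{\theta:|\mu_i(\theta)|\le10\text{ for all }i\le j\}.$$
We show by induction that $I_j$ is a compact interval, that $\mu_j$ equals $10$ and $-10$ at its left and right ends, and that $v_j\le4$ and $E\Delta_j\ge1/2$ on it.

For $j=0$ and $c_0$ small, we have $|\mu_0|>10$ whenever $|\theta|>12$. On $I_0$, therefore, $v_0\le1+c_0(2L_0+12)^2\le2$ and $E\Delta_0\ge1-c_0$. For the inductive step, apply Lemma 3.1 on $I_j$ with $j+1$ in place of $J$. Inequality (3.4) with $l=0$ gives the bounds on $v_{j+1}$ and $E\Delta_{j+1}$. By (3.3), $\mu_{j+1}$ exceeds $10$ at the left end of $I_j$ and is below $-10$ at the right end. This completes the induction.

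On $I_j$ we have $-\mu'_j\ge Q^j/2$, so $|I_j|\le40Q^{-j}$. At each endpoint, $X_j$ has the sign of its mean except with probability $4/100$. Hence $P(T_j\notin I_j)\le0.08<1/12$.

Now suppose that the condition holds for every $J$, and let $c$ be the common point of the intervals. Then $\zeta_l\to0$ uniformly in $J$; under (A) this uses the fact that a monotone summable sequence is $o(1/l)$.

Take $\theta=c$. Boundedness of $\mu_j$ and (3.3) force $\mu_j\to0$. By (3.4), $v_j$ converges to some $v$, and $E\Delta_j$ to some $\Delta\ge1/2$. Mixed fourth moments of separated blocks differ from their values under independence by $O(\alpha_jL_j^4)$. Hence $E\tilde X_{j+1}^4\le2M^{-1}E\tilde X_j^4+C$, and the fourth moments are bounded.

Fix $w$. With probability tending to 1, no clipping occurs above level $J-w$ in the computation of $X_J$. In that event $X_J$ is $Q^{-w}$ times a sum of $M^w$ copies of $X_{J-w}$. The joint characteristic function of these copies factorizes up to $o(1)$. Letting $J\to\infty$ and then $w\to\infty$, Lyapunov's theorem gives $X_J\to N(0,v)$ in law.

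Next fix $z\ne0$ and put $\theta_J=c+zQ^{-J}$. The function $\mu_j$ is $Q^j$-Lipschitz and $\mu_j(c)\to0$, so $\theta_J\in I_{J-w}$ for large $J$, provided $|z|Q^{-w}\le9$. Let $\bar\Delta_j$ be the average of $\Delta_j$ over $\theta$ between $c$ and $\theta_J$. By (3.4) and the continuity of each $E\Delta_l$ in $\theta$, we have $E\bar\Delta_{J-w}\to\Delta$.

With probability tending to 1, no clipping occurs above level $J-w$ at either $c$ or $\theta_J$. Then $\bar\Delta_J$ equals the mean of $M^w$ copies of $\bar\Delta_{J-w}$, and that mean has variance at most $M^{-w}+o(1)$. As $w$ is arbitrary,
$$X_J|_{\theta=\theta_J}=X_J|_{\theta=c}-z\Delta+o_P(1).$$
Monotonicity in $\theta$ now gives $Q^J(T_J-c)\to N(0,v/\Delta^2)$. Finally, $N_J/Q^{2J}$ has a finite positive limit. □

**LEMMA 3.2.** *There are $H_p$ and $C_p$, depending only on $p$, such that the following holds. Suppose $m\in\mathcal M(s,B)$ with $s\le p+1$, and suppose that $T$, applied to the errors in each block $\mathcal B_k$, lies within $\rho$ of a number $c$. Then*
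$$|\hat m(x)-m(x)-c|\le C_p(\rho+Bh^s).$$

PROOF. Each block lies within $h/H_p$ of its division point. For large $H_p$, Lagrange interpolation shows that a polynomial $f$ of degree at most $p$ is bounded on the window by $C\max_k|f(z_k)|$, for any points $z_k$ in the convex hulls of the blocks.

By monotonicity and equivariance, subtracting a continuous function $f$ from a block reduces $T$ by $f(z_k)$, for some such $z_k$. Thus (2.1) is continuous and coercive in $f$, and has a measurable minimizer.

Let $f_0$ be $c$ plus the Taylor polynomial of $m$ at $x$, of degree $\lceil s\rceil-1$. The criterion is at most $\rho+Bh^s$ at $f_0$, and therefore also at $\hat f$. Hence $|\hat f-f_0|\le2(\rho+Bh^s)$ at some $z_k$ for every $k$, and interpolation completes the proof. □

PROOF OF THE UPPER BOUNDS IN THEOREMS 2.1 AND 2.2. Take $q=\lceil n/\lambda\rceil$. The retained errors form a stationary sequence whose mixing coefficients are bounded by $a$.

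Say that a location statistic has *radius* $\rho$ if, for every law in the class, it lies within $\rho$ of some constant $c$ with probability at least $3/4$. If its span is $N$, take the median of an odd number $R$ of copies at spacing $2N$. By Chebyshev's inequality, this median misses $[c-\rho,c+\rho]$ with probability at most
$$4/R+16a(N). \tag{3.14}$$

Fix an odd $R\ge8/c_0$ and suppose $a(N)\le c_0/32$. Compute such medians at spacing $2RN$, subtract $c$, and divide by $\rho$. The result is a stationary sequence with $P(|\xi_1|>1)\le c_0$, whose mixing coefficient at lag $g$ is at most $a(gN)$.

Whenever Theorem 2.3 applies to this sequence, we obtain a location statistic of span $N'=2RNN_J$ and radius $\rho'=20Q^{-J}\rho$. By equivariance it can be computed without knowing $c$. Call this operation a *stage*. It satisfies $N'\rho'^2\le C_*N\rho^2$, where $C_*>1$ depends only on $\delta$.

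We start from a single observation, regarded as a statistic of radius 1 and of large fixed span $N$. Our aim is a statistic of span at most $N_*=\lfloor\lambda^{2s/(2s+1)}\rfloor$.

For Theorem 2.2, choose $\delta$ so that $b_0<b$. If the initial $N$ is large enough, (B) holds for every $J$. One stage then gives radius $O(N_*^{-1/2})$.

For Theorem 2.1, take $\delta=1/20$. At each stage use the largest $J$ for which
$$\sum_{j<J}a(2^jN)\le c_0\qquad\text{and}\qquad N'\le N_*.$$
Stop when the second constraint prevents a larger $J$ or a further stage. The final span is then at least a fixed multiple of $N_*$. At every stage except the last,
$$\int_N^{N'}\frac{a(t)}t\,dt\ge\log2\sum_{j=1}^Ja(2^jN)\ge\{c_0-a(N)\}\log2\ge c_0/2 .$$
There are thus at most $1+2G(\lambda)/c_0$ stages, and the final radius is $O\{N_*^{-1/2}e^{c_2G(\lambda)}\}$ for an absolute constant $c_2$.

In either case, one more median of a fixed number of copies reduces the failure probability below $\gamma/(2p+2)$, by (3.14). Apply Lemma 3.2 at $x$ and at $y$, with $h\asymp\lambda^{-1/(2s+1)}$. The constant $c$ is the same for all blocks and cancels in the difference.

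If $Z$ is symmetric, an interval that contains an odd statistic with probability greater than $1/2$ must contain zero. We may then take $c=0$ on doubling the radius. □

For the lower bounds, let $\phi_j(\omega)=(e^{i2^j\omega}-1)/(i2^j\omega)$, the Fourier transform of the uniform density $u_j$ on $[0,2^j]$. Given $0\le\tau_j\le1/16$, let $Z$ be the centred stationary Gaussian process with spectral density
$$f(\omega)=\sigma_0^2|\phi_0(\omega)|^2\prod_{j\ge1}|1+\tau_j\phi_j(\omega)|^2 .$$
Since $|\phi_j|\le\min\{1,2/(2^j|\omega|)\}$, all partial products are bounded by $C(1+|\omega|^{-1/2})$. Thus $f$ is integrable, and we may choose $\sigma_0>0$ so that $\operatorname{var}Z(0)\le1/4$.

**LEMMA 3.3.** *If $l\ge0$ and $t\ge2^{l+1}-1$, then*
$$\alpha(t)\le16\sup_{j>l}\tau_j,\qquad \beta(t)^2\le C\sum_{j>l}\tau_j^2 .$$

PROOF. We use the phase-function argument of Helson and Szegő (1960). Let $\varrho_1\ge\varrho_2\ge\cdots$ be the canonical correlations between finitely many values of $Z$ at times $\le0$ and finitely many at times $\ge t$.

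For these Gaussian vectors the strong mixing coefficient is at most $\varrho_1$ [Kolmogorov and Rozanov (1960)]. Their mutual information is $-\frac12\sum\log(1-\varrho_i^2)$, so by Pinsker's inequality their squared absolute regularity coefficient is at most $2\sum\varrho_i^2$. It therefore suffices to bound $\varrho_1$ and $\sum\varrho_i^2$. By dominated convergence we may assume that only finitely many $\tau_j$ are nonzero.

Put $H_1=\sigma_0\phi_0\prod_{1\le j\le l}(1+\tau_j\phi_j)$, $H=\prod_{j>l}(1+\tau_j\phi_j)$ and $\vartheta=\operatorname{Im}\log H$. Represent a linear combination $\sum a_kZ(t_k)$ by $\sum a_ke^{it_k\omega}$. If $\mathsf u$ represents a past combination and $\mathsf v$ a future one, put
$$A=\bar{\mathsf u}H_1H,\qquad A'=\mathsf v\bar H_1H.$$
Both contain only nonnegative frequencies, so $\int AA'=0$. Their $L^2$ norms are the two standard deviations, and the covariance is
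$$\int AA'\,\bar H/H=\int AA'(e^{-2i\vartheta}-1). \tag{3.15}$$
Now $\sum_j|\operatorname{Im}\phi_j|\le\sum_j\min\{2^{j-1}|\omega|,\,1/(2^{j-1}|\omega|)\}\le4$. Hence $|\vartheta|\le8\sup_{j>l}\tau_j$, which gives the required bound on $\varrho_1$.

For the second bound, write
$$[g]^2=\iint\frac{|g(\omega)-g(\omega')|^2}{(\omega-\omega')^2}\,d\omega\,d\omega'.$$
By Plancherel's theorem, $[g]^2$ is a constant multiple of $\int|z||\check g(z)|^2dz$, where $\check g$ is the inverse transform of $g$. In the time domain, (3.15) is a bilinear form on $L^2(0,\infty)$ with kernel proportional to $\check g(-z-z')$, where $g=e^{-2i\vartheta}-1$. Computing its Hilbert–Schmidt norm gives
$$\sum\varrho_i^2\le C[g]^2\le C[\vartheta]^2\le C[\log H]^2 .$$
Expand each $\log(1+\tau_j\phi_j)$ as a power series. The $k$-fold convolution of $u_j$ is at most $2^{-j}1_{[0,k2^j]}$. Hence the inverse transform of $\log H$ vanishes for $z<0$, and is bounded by $C\sum_{j>l}\tau_j2^{-j}e^{-z/2^j}$ for $z>0$. It follows that
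$$[\log H]^2\le C\sum_{i,j>l}\tau_i\tau_j2^{-|i-j|}\le C\sum_{j>l}\tau_j^2 .\qquad\square$$

PROOF OF THE LOWER BOUNDS IN THEOREMS 2.1 AND 2.2. Let $\tau_j$ be nonincreasing with limit zero, and put $\Gamma(N)=\sum_{1\le j\le\log_2N}\tau_j$.

With $z=2^j\omega$ we have $|1+\tau_j\phi_j|\ge1+\tau_j(\sin z)/z$. This is at least $e^{\tau_j/2}$ when $|z|\le1$, and at least $1-1/(16|z|)$ otherwise. Consequently, for $N\ge1$,
$$f(\omega)\ge C^{-1}|\phi_0(\omega)|^2e^{\Gamma(N)}/(1+N|\omega|). \tag{3.16}$$

Put $\nu=2s/(2s+1)$, $h=\{e^{\nu\Gamma(\lambda)}/\lambda\}^{1/(2s+1)}$ and $N=\lambda h$. Then $h\to0$ and $N\ge\lambda^\nu$. Monotonicity of $\tau_j$ gives $\Gamma(N)\ge\nu\Gamma(\lambda)-1$.

Let $\varphi$ be smooth, supported in $[-1,1]$ and equal to 1 on $[-\frac12,\frac12]$. Compare $m_0=0$ with
$$m_1(z)=c'h^s\int_0^1\varphi\{(z-x)/h-u/N\}\,du .$$
For small $c'$ and large $n$, we have $m_1\in\mathcal M(s,B)$ and $m_1(x)-m_1(y)=c'h^s$.

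The Fourier transform of $t\mapsto m_1(t/\lambda)$ has modulus $c'h^sN|\hat\varphi(N\omega)\phi_0(\omega)|$. By the Cauchy–Schwarz inequality, the squared Mahalanobis distance between the two laws of the data is at most the integral of its square divided by $f$. By (3.16), this is at most
$$Cc'^2h^{2s}Ne^{-\Gamma(N)}\le Cc'^2 .$$
For small $c'$ the total variation distance is less than $1-2\gamma$. No estimator can then have error below $c'h^s/2$ with probability $1-\gamma$ under both laws. Hence any class $\mathcal Z$ containing $Z$ satisfies
$$r_n(\mathcal Z)\ge C^{-1}\lambda^{-s/(2s+1)}e^{\nu^2\Gamma(\lambda)/2}.$$

It remains to choose $\tau_j$. We apply Lemma 3.3 with $2^{l+1}-1\le t<2^{l+2}-1$.

For Theorem 2.1, take $\tau_j=a(2^{j+1})/16$. Then $\alpha(t)\le a(t)$ and $\Gamma(\lambda)\ge G(\lambda)/16-1$.

For Theorem 2.2 with $b>1/2$, take $\tau_j=0$. For $b\le1/2$, take $\tau_j=c''/j$ with $c''$ small. Then $\beta(t)\le(\log et)^{-1/2}$ and $\Gamma(\lambda)\sim c''\log\log\lambda$. □

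PROOF OF THEOREM 2.4. For large $n$, the retained errors divided by $\ell^{1/6}$ satisfy the hypotheses of Theorem 2.3, with (A) holding for every $J$. There is thus one number $c=c_n$ such that each initial statistic lies within $\rho_J$ of $c$, except with probability $1/12$.

A median of three changes a failure probability $\pi$ into at most $3\pi^2+3\alpha(2^J)$. If $\alpha(2^J)\le1/96$, induction bounds the failure probability after $w$ such operations by $2^{-2^w}/6+4\alpha(2^J)$. For our $w$, this is at most $(\log\lambda)^{-2}+4\alpha(2^J)$.

There are $O(\log\lambda)$ admissible values of $J$, all at least $\ell$, so these probabilities sum to $o(1)$. By Lemma 3.2, with probability tending to 1,
$$|\hat m_J(x)-m(x)-c|\le C_p(\rho_J+Bh_J^s)\qquad\text{for all admissible }J .$$
Let $J^*$ be the largest $J$ with $Bh_J^s\le\rho_J$. It is admissible for large $n$. On the event above, $\hat J\ge J^*$, and so $|\tilde m(x)-m(x)-c|\le6C_p\rho_{J^*}$.

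Each median operation multiplies the span by 5, and $5^w\le C\ell^{7/3}$. Hence $h_J\le C\ell^3/(\lambda\rho_J^2)$. The inequality $\rho_{J^*+1}<Bh_{J^*+1}^s$ then gives $\rho_{J^*}\le C(\ell^3/\lambda)^{s/(2s+1)}$. The same argument applies at $y$, with the same $c$. □
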